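# Estimating the distribution of neuronal onset times when the firing rates are unknown functions of time

Claude

*Autonomous unpublished manuscript*

**Abstract**

A cell changes its firing rate at an unobserved random time, and the distribution $G$ of this time is to be estimated from $n$ independent trials. Given the change point, each trial is a Poisson process. Ritov, Raz and Bergman (2002) showed that the optimal rate is $n^{-1/3}$ when the intensities before and after the change are constants.

We let both intensities be unknown bounded measurable functions of time, whose difference keeps one sign and stays away from zero. As in their work, $G$ has a bounded density. We show that $G$ can still be estimated at the rate $n^{-1/3}$ at each fixed time. The minimax rate in the supremum norm is $n^{-1/4}$. It improves to $(\log n/n)^{1/(4-\gamma)}$ if the difference of the intensities is Hölder continuous of order $\gamma\in(0,1]$, even when the baseline intensity has no smoothness. The estimators are explicit and use second and third moments of spike counts.

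**Keywords:** Change point, peri-stimulus time histogram, Poisson process, mixture models, minimax rates.

## 1 Introduction

The response of a neuron to an external event seldom starts at the same moment in every trial. If the firing rate is constant before the onset and constant after it, the peri-stimulus time histogram (PSTH) estimates a shifted and rescaled copy of the onset distribution. If the rates drift during the trial, this reading of the histogram fails. Drift and jitter are then confounded, and even a flat histogram is compatible with any onset distribution.

We study this second situation. We observe $n$ independent point processes on $[0,1]$. Each is Poisson with intensity $\lambda_0(t)$ before a hidden time $T$ and $\lambda_1(t)$ after it, where $T$ has distribution function $G$. All three functions are unknown.

For constant intensities the problem was treated by Ritov, Raz and Bergman (2002). Their main result, Theorem A.2, concerns a distribution with a bounded density that is bounded below on some interval. It gives an estimator whose error is $O_p(n^{-1/3})$ at each point and $o_p(n^{-\alpha})$ uniformly for every $\alpha<1/3$. It also shows that the exponent $1/3$ cannot be improved. Their estimator is a monotone regression of the PSTH, so it depends on the constancy of the intensities.

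We remove that assumption. We require only that $G$ has a bounded density, that the intensities are bounded and measurable, and that $\lambda_1-\lambda_0$ has one sign and is bounded away from zero. The pointwise rate remains $n^{-1/3}$, with a constant that grows as $G(t)$ approaches 0 or 1. The minimax uniform rate is $n^{-1/4}$. It is $(\log n/n)^{1/(4-\gamma)}$ if $\lambda_1-\lambda_0$ is $\gamma$-Hölder, $0<\gamma\le1$. Constant intensities are a special case of $\gamma=1$.

Models with a separate change point in each path go back at least to Joseph and Wolfson (1993), and Bélisle et al. (1998) applied them to spike trains. Churchland et al. (2011) used the variability of counts across trials to study single-trial dynamics, and Latimer et al. (2015) compared parametric stepping and ramping models. Bigot et al. (2013) estimated a nonparametric intensity from randomly shifted trials when the law of the shifts is known. For Grenander-type estimators the uniform rate $(\log n/n)^{1/3}$ is known (Durot, Kulikov and Lopuhaä, 2012), so that rate is to be expected when the intensities are constant. We know of no earlier rates for $G$ when both intensities are unknown functions.

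Identifying a latent state from three conditionally independent measurements is an established idea; see Hall and Zhou (2003), Allman, Matias and Rhodes (2009), and Gassiat, Cleynen and Robin (2016). Closest in method are Abraham, Gassiat and Naulet (2023), who use second and third moments and a pilot sample in a stationary two-state hidden Markov model. Ritov et al. already used variances to estimate their two constants. In our problem the hidden state changes only once, the target is a function, and the information about it vanishes at the edges of its support. The uniform rates are determined by this last feature.

## 2 Methods

We work with counts in time windows. Windows are always intersected with $[0,1]$, and $I<J$ means that $I$ lies to the left of $J$. For windows $I_1<\dots<I_r$, $r\in\{2,3\}$, let

$$M(I_1,\dots,I_r)=\mathrm E\prod_{j=1}^r\{N(I_j)-\mathrm EN(I_j)\},$$

where $N(I)$ is the number of spikes of one trial in $I$.

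Split the trials into two halves, each made of $\lfloor n/8\rfloor$ groups of four. From a group $N^0,\dots,N^3$ form

$$\xi=\prod_{j=1}^r\{N^0(I_j)-N^j(I_j)\}.\tag{2.1}$$

Conditioning on $N^0$ shows that $\mathrm E\xi=M(I_1,\dots,I_r)$. We write $\tilde M$ for the average of $\xi$ over the first half and $\hat M$ for its average over the second. The first half selects the windows, and the second is used for estimation within them.

## 3 Results

### 3.1 The model

Given $T\sim G$, the process $N$ is Poisson on $[0,1]$ with intensity $\lambda_0(t)1\{t<T\}+\lambda_1(t)1\{t\ge T\}$. Put $\theta=(\lambda_0,\lambda_1,G)$ and

$$\delta=|\lambda_1-\lambda_0|,\qquad \bar G=1-G,\qquad a=\delta G,\qquad b=\delta\bar G.$$

We write $a(I)=\int_Ia$, and likewise $b(I)$ and $\delta(I)$. Fix $0<\kappa<B$ and $L>1$, and consider the following assumptions.

**[A1]** $G$ is a distribution on $[0,1]$ with a density bounded by $L$.

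**[A2]** $\lambda_0$ and $\lambda_1$ are measurable with values in $[0,B]$. Either $\lambda_1-\lambda_0\ge\kappa$ everywhere or $\lambda_0-\lambda_1\ge\kappa$ everywhere.

**[A3]** $|\delta(s)-\delta(t)|\le L|s-t|^\gamma$ for all $s,t$.

Let $\Theta_0$ be the class defined by A1 and A2. For $0<\gamma\le1$, let $\Theta_\gamma$ be the subclass that also satisfies A3.

### 3.2 The algorithm

Lemma A.1 shows that $M(I,J)=a(I)b(J)$. Thus the covariance of a window with the future measures $a$, and its covariance with the past measures $b$. Third moments fix the scale, and then $G=a/(a+b)$.

The only input besides the data is $\gamma\in[0,1]$. Let $m=n$ if $\gamma=0$, and $m=n/\log n$ otherwise. Put $\varepsilon=m^{-1/(4-\gamma)}$. Grid points are the multiples of $1/n$, and $\eta$ is the smallest such multiple not below $(\log n/n)^{1/3}$.

**Algorithm 1:**

1. **Anchor step.** Grid points $0<v_1<v_2<v_3<1$ cut $[0,1]$ into consecutive windows $K_0,K_1,K_2,K_3$. Abbreviate $\tilde M(K_i,K_j)$ to $\tilde M_{ij}$, and similarly for triples. Choose the points that maximize $\tilde D=\tilde M_{01}\tilde M_{23}-\tilde M_{02}\tilde M_{13}$, and set
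$$\tilde b=|\tilde M_{013}\tilde M_{23}-\tilde M_{023}\tilde M_{13}|/\tilde D.$$

2. **Level step.** For grid points $t\le v_2$ let $Q(t)=\tilde M((t-\eta,t],K_3)/(\tilde b\eta)$. For $k\ge0$ let $q_k=2^k\varepsilon$. Let $s_k$ be the first grid point with $Q\ge q_k$, or $v_2$ if there is none. Set $\hat G_\gamma=0$ on $[0,s_0]$. We call $(s_k,s_{k+1}]$ level $k$.

3. **Cell step.** In each nonempty level start from $t=s_k$ and put
$$\ell=q_k+t-s_k,\qquad h=\min\{\varepsilon,(m\ell)^{-1/3}\},\qquad h'=(m\ell h^2)^{-1}.$$
The current cell is $(t,\min\{t+h,s_{k+1}\}]$. Its windows are
$$I=(s_k-q_k,t],\qquad J=(t,\min\{t+h,v_3\}],\qquad J'=(t,\min\{t+h',v_3\}].$$
Replace $t$ by $t+h$ and repeat until the level is covered.

4. **Estimation step.** For each cell compute
$$\hat x=\frac{\hat M(J,K_3)}{\tilde b|J|},\quad \hat x'=\frac{\hat M(J',K_3)}{\tilde b|J'|},\quad \hat\alpha=\frac{\hat M(I,K_3)}{\tilde b\,q_k\ell},\quad \hat\mu=\frac{\hat M(I,J')}{q_k\ell|J'|}.$$
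On the cell let $\hat G_\gamma$ be the number
$$\frac{\hat\alpha\hat x}{\max\{\hat\alpha\hat x'+\hat\mu,\ h/q_k\}},$$
truncated to $[0,1]$.

5. **Reflection step.** Reverse time in all trials, reflect the anchors, recompute $\tilde D$ and $\tilde b$, and repeat steps 2–4. For $u>v_2$ let $\hat G_\gamma(u)$ be one minus the resulting estimate at $1-u$.

If $\tilde D\le0$ or $\tilde b=0$ in either direction, set $\hat G_\gamma\equiv0$. The floor in step 4 is a variant of the device of Neumann (1997) for dividing by an estimated quantity.

### 3.3 Examples

#### 3.3.1 A flat histogram

For any $G$ take $\lambda_0=\kappa-\kappa G$ and $\lambda_1=2\kappa-\kappa G$. The mean intensity $\lambda_0+\kappa G$ is the constant $\kappa$, so the expected PSTH does not depend on $G$. Yet $\theta\in\Theta_1$ whenever A1 holds and $B\ge2\kappa$.

#### 3.3.2 Equal means and covariances

Let $\lambda_1>\lambda_0$. Replace $(a,b,\lambda_0)$ by $(\rho a,\ b/\rho,\ \lambda_0+a-\rho a)$. For $\rho$ near 1 this is another member of $\Theta_0$, provided the bounds in A1 and A2 hold with some margin. All means and covariances of counts are unchanged, while the odds $G/\bar G$ are multiplied by $\rho^2$. Moments of order two therefore do not suffice.

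### 3.4 Mathematical background

The main result is Theorem A.4 in the appendix. Put

$$r_n(x)=\min\{x,(nx)^{-1/3}\},\qquad \varepsilon_n(\gamma)=\begin{cases}n^{-1/4},&\gamma=0,\\ (\log n/n)^{1/(4-\gamma)},&0<\gamma\le1,\end{cases}$$

with $r_n(0)=0$. Under A1 and A2, the risk of $\hat G_0(t)$ is at most of order $r_n(G(t)\bar G(t))+n^{-2}$, and the function $r_n$ cannot be improved. The minimax risk in the supremum norm over $\Theta_\gamma$ is of exact order $\varepsilon_n(\gamma)$, and $\hat G_\gamma$ attains it.

The exponent has a simple informal explanation. Suppose $G$ is uniform. Add a bump of height and width $h$ near a small time $t$, and adjust $\delta$ so that $a$ is unchanged. The PSTH does not move, and the information per trial is only of order $th^3$. The adjustment respects A3 when $t$ is at least of order $h^{1-\gamma}$. At the smallest such $t$ the information is of order $h^{4-\gamma}$.

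## 4 Discussion

Constant firing rates are not needed for the cube root rate. Under A1 and A2 it holds at each fixed time. It also holds on average over the onset distribution, because integrating the pointwise bound gives $\mathrm E\int|\hat G_0-G|\,dG=O(n^{-1/3})$. The loss is confined to very early and very late onsets, and it disappears when $\delta$ is Lipschitz.

Some separation of the intensities is necessary, since $G$ is not identified inside an interval on which they coincide. We also rely on the Poisson assumption, and on intensities that follow the clock of the external event. A response whose shape moves with $T$ is a different model.

The algorithm was designed for its rates, and we make no claim about constants or small samples. Its output need not be monotone, but its running maximum is monotone and has no larger uniform error. The behavior of the maximum likelihood estimator over $\Theta_\gamma$ is left open.

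## A Appendix: Mathematical background

Throughout, $c$ and $C$ are positive constants that may change from line to line. They depend only on $\kappa,B,L$ unless stated otherwise.

### A.1 Model and information bounds

Let $M_{ij}$, $M_{0j3}$ and $D$ be the population versions of the quantities in the anchor step.

**Lemma A.1** *Let $\theta\in\Theta_0$ and $I<J<K$. With $\pm$ the sign of $\lambda_1-\lambda_0$,*

$$M(I,J)=a(I)b(J),\qquad M(I,J,K)=\pm a(I)\{b(J)-a(J)\}b(K).$$

*Consequently, for any anchors,*

$$D=a(K_0)b(K_3)\int_{K_1}\int_{K_2}\delta(s)\delta(t)\{G(t)-G(s)\}\,dt\,ds,\tag{A.1}$$

$$|M_{013}M_{23}-M_{023}M_{13}|=D\,b(K_3).\tag{A.2}$$

*Proof.* Let $Y_t=1\{T\le t\}-G(t)$. Given $T$, counts in disjoint windows are independent, and $\mathrm E(N(I)\mid T)-\mathrm EN(I)=\pm\int_I\delta(t)Y_t\,dt$. For $s<t<u$ the events $\{T\le s\}$, $\{T\le t\}$, $\{T\le u\}$ are nested, so

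$$\mathrm EY_sY_t=G(s)\bar G(t),\qquad \mathrm EY_sY_tY_u=G(s)\{1-2G(t)\}\bar G(u).$$

Integration gives the first two formulas.

Equation (A.1) follows from $b(s)a(t)-a(s)b(t)=\delta(s)\delta(t)\{G(t)-G(s)\}$. Finally, $\pm M_{0j3}=M_{0j}b(K_3)-M_{j3}a(K_0)$ for $j=1,2$. Eliminating $a(K_0)$ gives (A.2). □

The next lemma bounds the Kullback–Leibler divergence $\mathrm{KL}$ between the laws of a single trial. Its proof is an instance of the usual chaos expansion of a Poisson likelihood.

**Lemma A.2** *Let $\theta=(\lambda,\lambda+\delta,G)$ and $\theta'=(\lambda,\lambda+\delta',G')$, where $\lambda>0$ is a constant and $0\le\delta,\delta'\le B$. Put $a'=\delta'G'$. Then, with $C$ depending only on $\lambda$ and $B$,*

$$\mathrm{KL}(P_{\theta'},P_\theta)\le C\int_0^1(a-a')^2+C\iint_{s<t}a(s)^2\{\delta(t)-\delta'(t)\}^2\,ds\,dt.$$

*Proof.* Let $\mathrm E_*$ denote expectation under the homogeneous Poisson law of rate $\lambda$. The density of $P_\theta$ with respect to that law is $f=\int\Lambda_u\,dG(u)$, where

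$$\Lambda_u=e^{-\int_u^1\delta}\prod_{x\in N,\,x\ge u}\{1+\delta(x)/\lambda\}\ge e^{-B}.$$

Define $\Lambda'_u$ and $f'$ in the same way from $\theta'$. Bounding $\mathrm{KL}$ by the $\chi^2$ divergence gives $\mathrm{KL}\le e^B\mathrm E_*(f-f')^2$.

The formula $\mathrm E_*\prod_{x\in N}\psi(x)=\exp\{\lambda\int(\psi-1)\}$ gives

$$\mathrm E_*\Lambda_u\Lambda'_v=\exp\Big(\lambda^{-1}\int_{\max(u,v)}^1\delta\delta'\Big).$$

Expand the exponential and integrate over $u$ and $v$. With $\phi_r=a(t_1)\delta(t_2)\cdots\delta(t_r)$, and $\phi'_r$ defined likewise, this yields

$$\mathrm E_*ff'=1+\sum_{r\ge1}\lambda^{-r}\int_{t_1<\dots<t_r}\phi_r\phi_r'.$$

The same identity holds for $\mathrm E_*f^2$ and $\mathrm E_*f'^2$. Hence

$$\mathrm E_*(f-f')^2=\sum_{r\ge1}\lambda^{-r}\int_{t_1<\dots<t_r}(\phi_r-\phi'_r)^2.$$

Telescoping and the Cauchy–Schwarz inequality give

$$(\phi_r-\phi_r')^2\le rB^{2r-2}(a-a')^2(t_1)+rB^{2r-4}a(t_1)^2\sum_{j=2}^r(\delta-\delta')^2(t_j).$$

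In the first term the remaining ordered variables range over a volume of at most $1/(r-1)!$. In each of the other terms the volume is at most $1/(r-2)!$. The sums over $r$ converge, and the bound follows. □

### A.2 Simple estimators and the rate of convergence

We need one moment bound. For independent centered variables $X_i$ and $p\ge2$, Theorem 4.1 of Pinelis (1994) gives, with an absolute constant,

$$\Big\|\sum X_i\Big\|_p\le C\Big(p\sum\mathrm EX_i^2\Big)^{1/2}+Cp\,\big\|\max_i|X_i|\big\|_p.\tag{A.3}$$

**Lemma A.3** *Suppose the intensities are bounded by $B$ and $n\ge8$. Fix $I_1<\dots<I_r$, $r\in\{2,3\}$, and let $w\ge\max\{\prod|I_j|,n^{-3/4}\}$. Then for $2\le p\le8\log n$,*

$$\|\hat M(I_1,\dots,I_r)-M(I_1,\dots,I_r)\|_p\le C\sqrt{pw/n},$$

*and the same holds for $\tilde M$.*

*Proof.* Given the four change points of a group, the factors in (2.1) are independent, and the $j$-th has second moment at most $C|I_j|$. Hence $\mathrm E\xi^2\le Cw$.

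Also $|\xi|\le S^3$, where the total count $S$ of the group is stochastically smaller than a Poisson variable with mean $4B$. In particular $\|S\|_p\le Cp$ for all $p\ge1$. With $p'=8\log n$ we get $\|\max_i|\xi_i|\|_p\le n^{1/p'}\|S\|_{3p'}^3\le C\log^3n$.

By (A.3) the error has norm at most $C\sqrt{pw/n}+Cn^{-1}\log^4n$. The second term is absorbed in the first because $w\ge n^{-3/4}$. □

**Theorem A.4** *Fix $0<\kappa<B$ and $L>1$, and let $n\ge8$. The estimators of Algorithm 1, which do not use $\kappa,B,L$, have the following properties.*

1. *For every $\theta\in\Theta_0$ and $t\in[0,1]$,*
$$\mathrm E|\hat G_0(t)-G(t)|\le C\,r_n\big(G(t)\bar G(t)\big)+Cn^{-2}.$$
*In particular, $\hat G_0(t)=G(t)+O_p(n^{-1/3})$ for each fixed $\theta$ and $t$.*

2. *For every $\gamma\in[0,1]$ and $\theta\in\Theta_\gamma$,*
$$\mathrm E\|\hat G_\gamma-G\|_\infty\le C\varepsilon_n(\gamma).$$
*If $\gamma>0$, then also $P(\|\hat G_\gamma-G\|_\infty>C\varepsilon_n(\gamma))\le C/n$.*

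3. *These rates are optimal. For every $t\in(0,1/2]$, with the infimum over all estimators,*
$$\inf_{G_n}\ \sup_{\theta\in\Theta_0:\ t/4\le G(t)\bar G(t)\le2t}\mathrm E|G_n(t)-G(t)|\ge c\,r_n(t).$$
*For each $\gamma\in[0,1]$ there is $c_\gamma>0$ such that, for all large $n$,*
$$\inf_{G_n}\sup_{\theta\in\Theta_\gamma}\mathrm E\|G_n-G\|_\infty\ge c_\gamma\varepsilon_n(\gamma).$$
*The lower bounds hold already with $\lambda_0$ equal to a suitable known constant. For $\gamma=1$ both intensities may be known constants.*

*Proof.* We begin with the upper bounds. The errors are at most 1, so we may assume that $n$ exceeds a threshold depending only on $\kappa,B,L$. Note that $\varepsilon=\varepsilon_n(\gamma)$, that $m^{-1/3}\le\varepsilon\le m^{-1/4}$, and that $\eta\le C\varepsilon$. Extend $G$ by 0 to the negative axis, which keeps it $L$-Lipschitz.

*The anchors.* Consider all ordered pairs and triples of windows with grid endpoints, in both time directions. Let $\Omega$ be the event that each of them satisfies

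$$|\tilde M-M|\le C\sqrt{w\log n/n},\qquad w=\max\Big\{\prod|I_j|,\,n^{-3/4}\Big\}.$$

There are at most $Cn^6$ such inequalities. Lemma A.3 with $p=8\log n$ and Markov's inequality give $P(\Omega^c)\le Cn^{-2}$. From now on we condition on a first half of the data that lies in $\Omega$. All windows are then fixed.

There are grid points with $|G(v_j)-j/4|\le1/16$ for $j=1,2,3$. For these points the inequalities $G\ge1/8$, $G\le3/8$, $G\ge5/8$ and $G\le7/8$ hold on parts of $K_0,K_1,K_2,K_3$ respectively, each of length at least $1/(16L)$. So $D\ge c$ for these points, by (A.1).

On $\Omega$ we have $|\tilde D-D|\le C\sqrt{\log n/n}$ for all anchors. Hence the selected anchors also have $D\ge c$. Since $D\le B^3b(K_3)|K_2|$ and $b(K_3)\le B\bar G(v_3)$, they satisfy

$$b(K_3)\ge c,\qquad |K_2|\ge c,\qquad\bar G(v_3)\ge c.\tag{A.4}$$

By (A.2), $|\tilde b-b(K_3)|\le C\sqrt{\log n/n}$. Therefore, for every window $S<K_3$,

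$$\Big|\frac{\hat M(S,K_3)}{\tilde b}-a(S)\Big|\le C|\hat M(S,K_3)-M(S,K_3)|+Ca(S)\sqrt{\frac{\log n}n},\tag{A.5}$$

and the same holds with $\tilde M$ in place of $\hat M$.

Time reversal replaces $G$ by $1-G(1-\cdot)$ and interchanges the reflected intensities. It preserves $\Theta_\gamma$ and the value of $D$. It is therefore enough to bound the error on $[0,v_2]$.

*The levels.* The number $a((t-\eta,t])/\eta$ lies between $\kappa\{G(t)-L\eta\}$ and $BG(t)$. By (A.5), $Q(t)$ is within $C\eta$ of it. Thus

$$\kappa G(t)-C\eta\le Q(t)\le BG(t)+C\eta.$$

Since $Q(0)=0$, we have $s_k>0$ and $Q(s_k-1/n)<q_k$. It follows that

$$G(s_k)\le Cq_k\quad\text{for all }k.\tag{A.6}$$

In particular the error on $[0,s_0]$, which equals $G$, is at most $C\varepsilon$.

If level $k$ is nonempty, then $Q(s_k)\ge q_k$, so $q_k\le BG(s_k)+C\eta\le C$. Call the level *regular* if $G(s_k)\ge q_k/(2B)$. Otherwise $q_k\le C\eta$. When $\gamma=0$ every nonempty level is regular, because $\eta/\varepsilon\to0$.

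*One cell.* Fix a cell in level $k$. Write $q=q_k$ and $\sigma=h/q$. We have

$$cm^{-1/3}\le h\le\varepsilon\le q\le\ell\le C,\qquad\sigma\le1.$$

The definition of $h'$ leaves two possibilities. Either $h'=h$, or

$$h'>h=\varepsilon,\qquad h'=\varepsilon^{2-\gamma}/\ell,\qquad\ell<\varepsilon^{1-\gamma}.\tag{A.7}$$

Since $\ell\ge\varepsilon$, the second case requires $\gamma>0$, and in both cases $h'\le1$.

By (A.4), $|J|=h$ and $ch'\le|J'|\le h'$. Also $J\subseteq J'$ and $|I|\le\ell$. By (A.6), $G\le Cq$ on $I\cup J$.

Write $e(\cdot,\cdot)=|\hat M-M|(\cdot,\cdot)$ and define

$$W=1+\sqrt{\frac mh}\,e(J,K_3)+\sqrt{\frac m{h'}}\,e(J',K_3)+\sqrt{\frac m\ell}\,e(I,K_3)+\sqrt{\frac m{\ell h'}}\,e(I,J').$$

The numbers $h$, $h'$, $\ell$ and $\ell h'=(mh^2)^{-1}\ge m^{-1/2}$ all exceed $n^{-3/4}$. Let $p=5$ if $\gamma=0$, and $p=\log n$ otherwise. Lemma A.3 gives

$$\|W\|_{4p}\le1+C\sqrt{pm/n}\le C.\tag{A.8}$$

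The targets of the estimation step are

$$x=\frac{a(J)}{|J|}\le Cq,\qquad x'=\frac{a(J')}{|J'|}\le B,\qquad\alpha=\frac{a(I)}{q\ell}\le C,\qquad\mu=\frac{M(I,J')}{q\ell|J'|}=\alpha\frac{b(J')}{|J'|}.$$

We have $(m\ell h')^{-1/2}=h$. Each of $(mh)^{-1/2}$, $(mh')^{-1/2}$, $(m\ell)^{-1/2}$ and $\sqrt{\log n/n}$ is at most $Ch$. Hence (A.5) and the definition of $W$ give

$$|\hat x-x|+|\hat x'-x'|\le ChW,\qquad|\hat\alpha-\alpha|+|\hat\mu-\mu|\le C\sigma W.$$

Put $U=\alpha x$ and $V=\alpha x'+\mu=\alpha\,\delta(J')/|J'|$, and let $\hat U,\hat V$ be their plug-in estimates. Using $q\sigma=h\le C\sigma$ and $\sigma\le1$, we obtain

$$|\hat U-U|\le ChW^2,\qquad|\hat V-V|\le C\sigma W^2.$$

Before truncation, the estimate on the cell is $\hat U/V^*$, where $V^*=\max\{\hat V,\sigma\}$. We claim that

$$\sup_{u\in\text{cell}}|\hat G_\gamma(u)-G(u)|\le ChW^4.\tag{A.9}$$

Suppose first that the level is not regular. Then $\gamma>0$ and $q\le C\eta\le Cm^{-1/3}\le Ch$, so $\sigma\ge c$. Both $|\hat U|/V^*$ and $G(u)$ are then at most $ChW^2$, and (A.9) holds.

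Suppose now that the level is regular. Then $G\ge q/(4B)$ from time $s_k-q/(4BL)$ onward. Hence $a(I)\ge cq(q+t-s_k)$, so $\alpha\ge c$ and $V\ge c$. Next,

$$|V^*-V|\le|\hat V-V|+\sigma\le C\sigma W^2.$$

Since $\sigma\le V^*$, this implies $V\le CW^2V^*$, and so $1/V^*\le CW^2$. With $U\le Cq$ we get

$$\Big|\frac{\hat U}{V^*}-\frac UV\Big|\le\frac{|\hat U-U|}{V^*}+\frac{U|V^*-V|}{VV^*}\le ChW^4.$$

It remains to bound the bias. Write

$$\frac UV=\frac{a(J)}{\delta(J)}\cdot\frac{\delta(J)/|J|}{\delta(J')/|J'|}.$$

The first factor is a weighted average of $G$ over $J$. Whatever $\delta$ is, this factor is at most $Cq$ and lies within $Lh$ of $G(u)$ for every $u$ in the cell.

The second factor equals 1 if $h'=h$. In case (A.7) it is within $L(h')^\gamma/\kappa$ of 1, by A3, and

$$q(h')^\gamma\le\ell^{1-\gamma}\varepsilon^{\gamma(2-\gamma)}\le\varepsilon^{(1-\gamma)^2+\gamma(2-\gamma)}=\varepsilon=h.$$

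So the bias is at most $Ch$. Truncation does not increase the error, and (A.9) is proved. By (A.8), the conditional $L_p$ norm of the largest error on a cell is at most $Ch$.

*Proof of 1.* Let $\gamma=0$ and $u\le v_2$. If $u\le s_0$, the error is $G(u)\le Cn^{-1/4}$, and therefore it is at most $Cr_n(G(u))$. If $u$ lies in level $k$, then $cq_k\le G(u)\le Cq_k$, and its cell has $h\le r_n(q_k)\le Cr_n(G(u))$. By (A.4), $r_n(G(u))\le Cr_n(G(u)\bar G(u))$. Adding $P(\Omega^c)$ proves 1.

*Proof of 2.* The error on $[0,s_0]$ is at most $C\varepsilon$. The conditional $L_p$ norm of the largest error over all cells is at most $C(\sum h^p)^{1/p}$, where the sum runs over the cells.

If $\gamma>0$, there are at most $C\log n$ nonempty levels, and hence at most $Cm^{1/3}+C\log n\le n$ cells. As $p=\log n$, the norm is at most $Cn^{1/p}\varepsilon\le C\varepsilon$. Together with the bound on $P(\Omega^c)$, this gives the expectation bound, and Markov's inequality gives the probability bound.

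If $\gamma=0$, then $h=(n\ell)^{-1/3}\le\ell$. Within a level, $\ell$ starts at $q_k$ and increases by $h$ from one cell to the next. Moreover $h^5=h(n\ell)^{-4/3}\le C\int_\ell^{\ell+h}(nz)^{-4/3}dz$. Therefore

$$\sum h^5\le C\sum_{k\ge0}\int_{q_k}^\infty(nz)^{-4/3}dz\le Cn^{-4/3}\varepsilon^{-1/3}=C\varepsilon^5,$$

and 2 follows.

*Proof of 3.* Let $\lambda=(B-\kappa)/2$ and $\delta_0=\kappa+\lambda$. Let $\theta^0$ have constant intensities $\lambda$ and $\lambda+\delta_0=B$, with $G^0(u)=u$. For $0<t\le1/2$, $0<h\le t/2$ and small $\rho>0$, define $\theta^{t,h}=(\lambda,\lambda+\delta',G')$ by

$$H(u)=\rho(h-|u-t|)^+,\qquad G'=G^0+H,\qquad\delta'(u)=\frac{\delta_0u}{u+H(u)},$$

with $\delta'(0)=\delta_0$.

The function $\delta_0-\delta'$ vanishes outside $[t-h,t+h]$ and takes values in $[0,2\delta_0\rho h/t]$. Its derivative is $\delta_0(uH'-H)/(u+H)^2$, which is at most $4\delta_0\rho/t$ in absolute value. Hence

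$$|\delta'(u)-\delta'(v)|\le\frac{4\delta_0\rho}t\min\{h,|u-v|\}\le\frac{4\delta_0\rho h^{1-\gamma}}t|u-v|^\gamma.$$

Take $\rho\le\min\{1/2,\ L-1,\ \lambda/\delta_0,\ L/(16\delta_0)\}$. Then $\theta^{t,h}\in\Theta_0$, and $\theta^{t,h}\in\Theta_\gamma$ whenever $t\ge h^{1-\gamma}/4$.

By construction $\delta'G'=\delta_0G^0$, so the first term in Lemma A.2 vanishes. The second gives

$$\mathrm{KL}(P_{\theta^{t,h}},P_{\theta^0})\le Ct^3h(\rho h/t)^2=C\rho^2th^3.\tag{A.10}$$

For the pointwise bound take $h=\min\{t/2,(nt)^{-1/3}\}\ge r_n(t)/2$. Both parameters satisfy $t/4\le G(t)\bar G(t)\le2t$, and their values of $G(t)$ differ by $\rho h$. For small $\rho$ the divergence between the two laws of $n$ trials is at most $1/2$. By Pinsker's inequality their total variation distance is at most $1/2$. Under one of the two laws, any estimator therefore errs by at least $\rho h/2$ with probability at least $1/4$. This proves the first bound. The choice $t=n^{-1/4}$ gives the second bound for $\gamma=0$.

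For $\gamma>0$ take $h=\varepsilon_n(\gamma)$ and

$$t_j=h^{1-\gamma}/4+2jh,\qquad j=1,\dots,R=\lfloor h^{-\gamma}/8\rfloor.$$

Then $2h\le t_j\le h^{1-\gamma}/2$, and all the $\theta^{t_j,h}$ lie in $\Theta_\gamma$. Their distribution functions, together with $G^0$, are at mutual uniform distance $\rho h$. By (A.10), each $n$-trial divergence from $\theta^0$ is at most $C\rho^2nh^{4-\gamma}=C\rho^2\log n$. For large $n$ we also have $\log R\ge(\gamma/5)\log n$. Choose $\rho$, depending on $\gamma$, so that the divergences are at most $(\log R)/10$.

We use the following form of Theorem 2.5 of Tsybakov (2009). Suppose $R\ge2$, the targets of $R+1$ hypotheses are at mutual distance at least $2s$, and each divergence from the zeroth hypothesis is at most $(\log R)/10$. Then under some hypothesis any estimator errs by at least $s$ with probability at least $1/10$. Taking $s=\rho h/2$ gives the second bound.

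Finally, for $\gamma=1$ we may keep $\delta'=\delta_0$. Lemma A.2 then bounds the divergence per trial by $C\int H^2\le C\rho^2h^3$, and the same argument applies. □

### A.3 Adaptation

The first part of the next proposition uses the method of Lepskii (1991) to dispense with knowledge of $\gamma>0$. The second shows that one estimator has both upper bounds of Theorem A.2 of Ritov et al. (2002) throughout $\Theta_1$. Their model is contained in $\Theta_1$ for suitable $\kappa,B,L$.

**Proposition A.5**

*i. There is an estimator, depending on $\kappa,B,L$ but not on $\gamma$, whose uniform risk over $\Theta_\gamma$ is $O(\varepsilon_n(\gamma))$ for every $\gamma\in(0,1]$.*

*ii. Let $\omega_n\to\infty$. There is an estimator, not depending on $\kappa,B,L$, whose error for every $\theta\in\Theta_1$ is $O_p(n^{-1/3})$ at each point and $O_p(\omega_n(\log n/n)^{1/3})$ uniformly.*

*Proof.* i. Let $C_*$ be the constant in part 2 of Theorem A.4, and let $\Gamma$ consist of the multiples of $1/\lceil\log n\rceil$ in $(0,1]$. Let $\hat\gamma$ be the largest $\beta\in\Gamma$ such that

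$$\|\hat G_\beta-\hat G_{\beta'}\|_\infty\le2C_*\varepsilon_n(\beta')\quad\text{for all }\beta'\in\Gamma,\ \beta'\le\beta.$$

Suppose $\theta\in\Theta_\gamma$ and $n$ is large, and let $\gamma_*$ be the largest point of $\Gamma$ not above $\gamma$. The classes are nested. So, outside an event of probability $C\log n/n$, we have $\|\hat G_\beta-G\|_\infty\le C_*\varepsilon_n(\beta)$ for all $\beta\le\gamma_*$ in $\Gamma$. Since $\varepsilon_n$ decreases on $(0,1]$, it follows that $\hat\gamma\ge\gamma_*$. Hence

$$\|\hat G_{\hat\gamma}-G\|_\infty\le3C_*\varepsilon_n(\gamma_*)\le3e^{1/9}C_*\varepsilon_n(\gamma).$$

ii. At each $t$ take the point of the interval $\hat G_1(t)\pm\omega_n\varepsilon_n(1)$ nearest to $\hat G_0(t)$. With probability tending to one, all these intervals contain the true values. The error at $t$ is then at most $\min\{|\hat G_0(t)-G(t)|,\ 2\omega_n\varepsilon_n(1)\}$. □

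### A.4 Testing

The anchor step also distinguishes a jittered abrupt change from a gradual change that is the same in every trial.

**Proposition A.6** *Let $H_0$ state that the trials are Poisson with a common nonrandom intensity bounded by $B$, and let $H_1$ state that $\theta\in\Theta_0$. The test that rejects $H_0$ when the maximum of $\tilde D$ exceeds $n^{-1/2}$ has both error probabilities $O(n^{-2})$, uniformly over the two hypotheses.*

*Proof.* The bound $P(\Omega^c)\le Cn^{-2}$ uses only Lemma A.3, so it holds under both hypotheses. Under $H_0$ every $M(I,J)$ is zero, and hence $\max\tilde D\le C\log n/n$ on $\Omega$. Under $H_1$, the argument leading to (A.4) gives $\max\tilde D\ge c$ on $\Omega$ for large $n$. □
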